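# Critical steps for discretized Gaussian noise: sharp lower bounds and a jump in the theta-function entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Romeo, Gaztañaga, Barriga and Elizalde describe stationary Gaussian noise, discretized with step $\Delta$, by means of a theta function. Their fine-step entropy formula vanishes at $\Delta=\sqrt{2\pi e}\,\sigma_e$, where $\sigma_e^2$ is the geometric mean of the power spectrum. We determine the steps at which the entropy per sample can really vanish, for a fixed integrable spectrum with $\sigma_e>0$. For the theta-function entropy, the ratio of the critical step to $\sigma_e$ takes exactly the values in $(\sqrt{2\pi},\infty]$. Every finite value is attained by a continuous spectrum with a single zero, white outside an arbitrarily narrow band, whose entropy drops to zero discontinuously. The supremum of the possible jumps is $1/2$ nat. For the best vector quantizer that commutes with translations of the grid, the ratio takes exactly the values in $(\sqrt{2\pi e},\infty]$. Sample-by-sample rounding has no finite critical step.

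**Keywords:** Information theory, signal compression, discrete Gaussian distribution, phase transitions

## 1 Introduction

The lossless compression rate of a noisy record is set by its entropy per sample, $h$. In ref. [1], Gaussian noise is discretized by giving each point of a grid a probability proportional to the Gaussian density. The normalizing sum is a theta function, which is read there as a partition function. For a fine step $\Delta$, the entropy in nats is close to
$$h_{\rm as}=\ln\frac{\sqrt{2\pi e}\,\sigma_e}{\Delta}.\tag{1.1}$$
The zero of this expression is interpreted in [1] as a critical step, beyond which the data retain no information. That zero lies outside the fine-step regime. We therefore ask whether a given noise can have a true critical step, where it can lie, and how $h$ behaves on reaching it.

Later work on quantized Gaussian processes deals with sample-by-sample rounding. It includes the information dimension [2], spectral upper bounds [3], and an approximation with a noise floor [4]. The distribution used in [1] is now called the discrete Gaussian (see [5]). We shall rely on two inequalities for it due to Regev and Stephens-Davidowitz [6].

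The two constants in our answer are familiar from *random* lattices, chosen anew in each dimension. The constant $\sqrt{2\pi}$ is the threshold for their theta functions [7, 8], and $\sqrt{2\pi e}$ is Poltyrev's decoding threshold [9]. Lattices generated by a filter were proposed in [10], with numerical evidence of performance near capacity. In our problem, one spectrum must serve for all record lengths, and the entropy per sample must be exactly zero.

Discrete Gaussian chains with long-range couplings can have a roughening transition [11, 12]. Freezing transitions in one dimension can be built from many-body interactions [13]. We know of no earlier example of an entropy jump for the discrete Gaussian of a fixed stationary covariance. As in [1], distortion will not be considered.

Section 2 defines two critical steps, and Section 3 bounds them for an arbitrary spectrum. In Section 4 we construct spectra that realize every allowed ratio of either step to $\sigma_e$. Section 5 contains the conclusions, and the longer calculations are in two appendices.

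## 2 The basic critical-step problem

We write $\int$ for $\int_{-\pi}^{\pi}d\omega/2\pi$. A *spectrum* is an even, integrable function $P\ge0$ with
$$\sigma_e^2\equiv\exp\int\ln P>0 .$$
Let $T_N(P)$ be the $N\times N$ Toeplitz matrix of its Fourier coefficients. A record $\vec\eta$ of $N$ samples is a centred Gaussian vector with covariance $C_N=T_N(P)$. We make no circulant approximation in the definitions.

For a positive definite matrix $A$, set
$$\theta(A)=\sum_{k\in\mathbb Z^N}e^{-\pi k^TAk},\qquad \phi_0(A)=\ln\theta(A).$$
Let $H(A)$ be the Shannon entropy of the discrete Gaussian $e^{-\pi k^TAk}/\theta(A)$. The joint entropy of [1] is $H(A)$ for
$$A=\beta C_N^{-1},\qquad \beta=\Delta^2/2\pi .$$

We also consider quantizers acting on the actual noise. The vector $X=\vec\eta/\Delta$ has density $\sqrt{\det A}\,e^{-\pi x^TAx}$. A *grid quantizer* is a measurable map $Q:\mathbb R^N\to\mathbb Z^N$ with $Q(x+k)=Q(x)+k$ for all $k\in\mathbb Z^N$. Rounding is one example, and choosing the nearest grid point in the metric $A$ is another.

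Put $U=X\bmod\mathbb Z^N$. Given $U$, the variables $X$ and $Q(X)$ determine each other, so
$$H(Q(X))\ge H(X\mid U)\equiv\phi_1(A).\tag{2.1}$$
We call $\phi_1$ the equivocation. For $i=0,1$, the correction to the fine-step value of $\phi_i$ is
$$g_i(A)=\phi_i(A)+\tfrac12\ln\det A-iN/2 .$$
Scalar arguments refer to $N=1$. The following facts are proved in Appendix A.

**Lemma 1.** *Let $i=0,1$.*

*(a) In the matrix order, $\phi_i$ is nonincreasing and $g_i$ is nondecreasing. The function $\phi_i(\beta A)$ is convex in $\beta$, and $g_0(A/T)$ is convex in $T$.*

*(b) $0\le\phi_0(A)\le H(A)\le\phi_1(A)\le2\phi_0(A/4)$.*

*(c) For every spectrum, $\Phi_i(\beta)=\lim_N\phi_i(\beta C_N^{-1})/N$ exists, and*
$$\Phi_i(\beta)=\tfrac12\ln\frac{e^i\sigma_e^2}{\beta}+G_i(\beta),\qquad 0<G_i(\beta)\le g_i(\beta/\sigma_e^2).\tag{2.2}$$
*In particular $\Phi_i(\beta)\le\phi_i(\beta/\sigma_e^2)$. Moreover, $g_i(x)\to0$ as $x\to0$, and $\phi_i(x)\to0$ as $x\to\infty$.*

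Suppose a filter changes $P$ into a spectrum $\tilde P\le P$, and put $R=\frac12\int\ln(P/\tilde P)$. Parts (a) and (c) give
$$0\le\Phi_i-\tilde\Phi_i\le R,\qquad 0\le\tilde G_i-G_i\le R.\tag{2.3}$$
The functions $\Phi_i$ and $G_i$ depend only on $P/\beta$. Hence they are Lipschitz in $\ln\beta$, with constant $1/2$.

Since $H=\phi_0-\beta\,\partial_\beta\phi_0$, convexity gives
$$h\equiv\lim_N H(\beta C_N^{-1})/N=\Phi_0-\beta\Phi_0'\tag{2.4}$$
wherever $\Phi_0$ is differentiable. This excludes at most countably many steps, and statements about the value of $h$ refer to the others.

The two *critical steps* are
$$\Delta_i=\inf\{\Delta:\Phi_i(\Delta^2/2\pi)=0\}\in(0,\infty],\qquad i=0,1 .$$

## 3 Arbitrary power spectrum: lower bounds

**Theorem 1.** *For every spectrum the following hold.*

*(a) $h>0$ for $\Delta<\Delta_0$, and $h=0$ for $\Delta>\Delta_0$. Every jump of $h$ is smaller than $1/2$.*

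*(b) If $\Delta<\Delta_1$, every sequence of grid quantizers has $\liminf H(Q_N(X))/N>0$. If $\Delta>\Delta_1$, some sequence has $H(Q_N(X))/N\to0$.*

*(c) $\Delta_0>\sqrt{2\pi}\,\sigma_e$, $\ \Delta_1>\sqrt{2\pi e}\,\sigma_e$, and $\Delta_0\le\Delta_1\le2\Delta_0$.*

*(d) If $\int|q(e^{\mathrm i\omega})|^2/P<\infty$ for some nonzero integer polynomial $q$, then $\Delta_0=\Delta_1=\infty$.*

*Proof.* (a) The first assertion follows from (2.4) and $\Phi_0'\le0$. A jump of $h$ is at most
$$-\beta\,\partial_-\Phi_0=\tfrac12-\beta\,\partial_-G_0 .$$
As a function of $T=1/\beta$, $G_0$ is positive and convex, and tends to zero at infinity. Its one-sided derivatives cannot vanish, so $\partial_-G_0>0$.

(b) The first assertion is (2.1). For the second, write $\beta C_N^{-1}=(1+s)A$, with $s>0$ fixed and small enough that $\phi_1(A)=o(N)$. Let $X'$ be a conditionally independent copy of $X$ given $U$, and put $k=X-X'$. By (A.5), $\mathbb E\,k^TAk=o(N)$. Gibbs' inequality gives
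$$H(k)\le\pi\lambda\,\mathbb E\,k^TAk+\phi_0(\lambda A)\qquad(\lambda>0).$$
Divide by $N$, let $N\to\infty$, and then let $\lambda\to\infty$. By Lemma 1(c), $H(k)=o(N)$.

We may generate $X'$ from $U$ and an independent random seed. For each value of the seed, $X\mapsto X-X'$ is a grid quantizer. Since conditioning reduces entropy, one of these has entropy at most $H(k)$.

(c) At $\beta=e^i\sigma_e^2$ we have $\Phi_i=G_i>0$, and $\Phi_i$ is continuous and nonincreasing. The last assertion follows from Lemma 1(b). A similar factor of two appears in [14].

(d) Keep only those vectors $k$ whose generating polynomials are integer multiples of $q$. Cauchy–Schwarz gives $k^TC_N^{-1}k\le\int|\hat k|^2/P$. Together with (A.6), this yields
$$\theta(\beta C_N^{-1})\ge\theta\big(\beta\,T_{N-\deg q}(|q|^2/P)\big)\ge\theta\Big(\beta\!\int|q|^2/P\Big)^{N-\deg q}.$$
Thus $\Phi_1\ge\Phi_0>0$ for all $\beta$. ∎

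Part (d) covers every spectrum bounded away from zero. Taking $q$ to be a power of $1-z$, it also covers the power laws $|\omega|^{n_p}$ with $n_p>-1$ studied in [1]. None of these has a finite critical step.

Plain rounding never has one either. Given the whole unquantized past, the next sample is Gaussian with variance $\sigma_e^2$, and its rounded value has positive entropy.

## 4 Filtered noise: spectra with a critical step

### 4.1 One comb filter

Write $\Phi_i[W]$ and $G_i[W]$ for the values taken when $\beta/P=W$. For integers $n\ge2$ and $\ell\ge1$, let
$$V=n\,\mathbf 1_{[-\pi/n,\pi/n]}\ \ \text{(extended periodically)},\qquad V_\ell(\omega)=V(\ell\omega).$$
Adding $V_\ell$ to $W$ cuts $\ell$ equally spaced notches into the spectrum. For large $n$ it lowers the logarithmic term of (2.2) by about $(\ln n)/2n$. The next lemma says that the correction $G_i$ makes up only $O(1/n)$ of this loss.

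**Lemma 2.** *For $\varepsilon,w>0$ there is $c=c(\varepsilon,w)>0$ with the following property. Let $W\ge w$ be even and bounded, with $\Phi_i[W]\ge\varepsilon$. Then, for every $n\ge2$ and all sufficiently large $\ell$,*
$$G_i[W+V_\ell]\le G_i[W]+c/n .$$

The proof is in Appendix B. The record is arranged in rows of length $\ell$, which are nearly independent, and the comb acts on the columns. Each column remains uncertain after the previous ones have been revealed.

The constant $c$ depends neither on the maximum of $W$ nor on its regularity. We can therefore apply the lemma repeatedly.

### 4.2 Many combs in a narrow band

We write $x_+=\max(x,0)$.

**Proposition 3.** *Let $P$ be a continuous, strictly positive spectrum, and let $R>0$ and $0<\varepsilon<1$. There is a continuous, strictly positive spectrum $\tilde P\le P$ such that*
$$\tilde P=P\ \text{ for }|\omega|\ge\varepsilon,\qquad\tilde P(0)\le\varepsilon,\qquad\tfrac12\int\ln(P/\tilde P)=R,$$
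*and, for $i=0,1$ and all $\beta>0$,*
$$(\Phi_i-R)_+\le\tilde\Phi_i\le(\Phi_i-R)_++\varepsilon.\tag{4.1}$$

*Proof.* The lower bound follows from (2.3). It suffices to prove the upper bound with $2\varepsilon$ in place of $\varepsilon$.

*Reduction to finitely many steps.* For any $\tilde P\le P$ with the prescribed $R$, Lemma 1(c) gives
$$\tilde\Phi_i-(\Phi_i-R)\le g_i(\beta e^{2R}/\sigma_e^2),\qquad\tilde\Phi_i\le\phi_i(\beta/\sigma_e^2).$$
These settle small and large $\beta$. By the Lipschitz property, it remains to prove (4.1) on a finite set $\mathcal B$ of values of $\beta$, fixed in advance.

Put $W_0=1/P$, $b=\max\mathcal B$ and $w=\min\mathcal B\cdot\min W_0$. Take $c=c(\varepsilon,w)$ from Lemma 2.

*The filters.* Choose an even continuous $\chi$, with values in $[0,1]$, equal to $1$ on $I=[-\varepsilon/2,\varepsilon/2]$ and to $0$ for $|\omega|\ge\varepsilon$. For large $n$, choose an even continuous periodic $v$ with $0\le v\le V/b$ and $v=n/b$ on $[-\pi/2n,\pi/2n]$. Let $\nu=\lfloor\varepsilon n/c\rfloor$, and define an increasing path by
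$$W_{j+s}(\omega)=W_j(\omega)+s\,\chi(\omega)\,v(\ell_j\omega),\qquad0\le s\le1,\quad j=0,\dots,\nu-1 .$$
Each $\ell_j$ is taken large enough to meet two requirements:

1. The conclusion of Lemma 2 holds for $\beta W_j$, for every $i$ and $\beta\in\mathcal B$ with $\Phi_i[\beta W_j]\ge\varepsilon$.
2. The set where $v(\ell_j\omega)=n/b$ covers at least a fraction $1/3n$ of the part of $I$ not covered by the earlier such sets.

The second is possible because $\ell\omega$ equidistributes modulo $2\pi$ on any fixed set of positive measure.

*The entropy along the path.* Put $R_t=\frac12\int\ln(W_t/W_0)$, and fix $i$ and $\beta\in\mathcal B$. If $\Phi_i[\beta W_j]<\varepsilon$ at some integer $j\le t$, then $\Phi_i[\beta W_t]<\varepsilon$ as well.

Otherwise, note that $\beta W_{j+s}\le\beta W_j+V_{\ell_j}$ and that $G_i$ is nondecreasing. Each step, complete or partial, then raises $G_i$ by at most $c/n$. The total rise is at most $\nu c/n\le\varepsilon$. In both cases
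$$\Phi_i[\beta W_t]\le(\Phi_i[\beta W_0]-R_t)_++\varepsilon .$$

*The length of the path.* We have $W_\nu\ge n/b$ on a fraction at least $1-(1-1/3n)^\nu$ of $I$. This number has a positive limit as $n\to\infty$, so $R_\nu\to\infty$. On the other hand $R_1=O(n^{-1}\ln n)$.

For large $n$ there is therefore $t\ge1$ with $R_t=R$. Take $\tilde P=1/W_t$. Then $\tilde P(0)\le b/n\le\varepsilon$. ∎

### 4.3 A prescribed critical step

The spectrum in Proposition 3 is strictly positive, so Theorem 1(d) shows that its entropy never vanishes. To obtain an exact zero we apply the proposition infinitely often, each time removing half of what remains.

**Theorem 2.** *Let $P_0$ be a continuous, strictly positive spectrum. Let $i\in\{0,1\}$, $\ \sqrt{2\pi e^i}<\gamma<\infty$ and $0<\delta<1$. There is a continuous spectrum $P\le P_0$, vanishing only at $\omega=0$ and equal to $P_0$ for $|\omega|\ge\delta$, whose own critical step and $\sigma_e$ satisfy*
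$$\Delta_i=\gamma\,\sigma_e .$$
*The left derivative of $\Phi_i$ at the critical point is strictly negative. In particular, for $i=0$, the entropy $h$ jumps from a positive value to zero.*

*Consequently, the values taken by $\Delta_i/\sigma_e$ over all spectra are exactly $(\sqrt{2\pi e^i},\infty]$.*

*Proof.* Put $\alpha=\ln(\gamma/\sqrt{2\pi e^i})>0$. We construct continuous, strictly positive spectra $P_m$, with functions $\Phi_i^{(m)}$ and $G_i^{(m)}$.

By (2.2) and $\Phi_i\ge0$, the continuous nondecreasing function $G_i^{(m)}$ runs from $0$ to $\infty$. Let $\beta_m$ be the smallest solution of $G_i^{(m)}(\beta)=\alpha$, and set
$$f_m=\Phi_i^{(m)}(\beta_m),\qquad\kappa_m=-\partial_+\Phi_i^{(m)}(\beta_m).$$
By Theorem 1(d), $\Phi_i^{(m)}$ is everywhere positive. It is also convex and tends to zero. Hence $f_m>0$ and $\kappa_m>0$.

*One stage.* Obtain $P_{m+1}$ from Proposition 3, with $R=f_m/2$ and tolerance $\varepsilon_m$. For small $u>0$ we have $\Phi_i^{(m)}>f_m/2$ on $(0,\beta_m+u]$. Uniformly on that interval, as $\varepsilon_m\to0$,
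$$\Phi_i^{(m+1)}\to\Phi_i^{(m)}-f_m/2,\qquad G_i^{(m+1)}\to G_i^{(m)} .$$
Also $G_i^{(m+1)}\ge G_i^{(m)}$. It follows that $\beta_{m+1}\le\beta_m$, that $\beta_{m+1}\to\beta_m$, and that $f_{m+1}\to f_m/2$. By convexity,
$$\kappa_{m+1}\ge\frac{\Phi_i^{(m+1)}(\beta_m)-\Phi_i^{(m+1)}(\beta_m+u)}{u}.$$
Letting $\varepsilon_m\to0$ and then $u\to0$ gives $\liminf\kappa_{m+1}\ge\kappa_m$.

With $\delta_m=2^{-m-1}\delta$, we can thus choose $\varepsilon_m\le\min(\delta_m,f_m/6)$ so that
$$\tfrac13f_m\le f_{m+1}\le\tfrac23f_m,\qquad\beta_{m+1}\ge e^{-\delta_m}\beta_m,\qquad\kappa_{m+1}\ge e^{-\delta_m}\kappa_m.\tag{4.2}$$

*The limiting spectrum.* Let $P=\lim P_m$. Near any $\omega\ne0$ the sequence is eventually constant, so $P$ is continuous and positive there. Since $P\le P_m$ and $P_m(0)\to0$, it is also continuous at $0$, where it vanishes. Moreover
$$\tfrac12\int\ln(P_0/P)=\tfrac12\sum_mf_m<\infty,$$
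so $\sigma_e>0$. By (2.3), $\Phi_i^{(m)}\to\Phi_i$ and $G_i^{(m)}\to G_i$ uniformly.

*The critical point.* The numbers $\beta_m$ decrease to some $\beta_c\ge e^{-\delta}\beta_0$. There $\Phi_i(\beta_c)=0$ and $G_i(\beta_c)=\alpha$. By (2.2), this means $\sqrt{2\pi\beta_c}=\gamma\sigma_e$.

Passing to the limit in the tangent inequality $\Phi_i^{(m)}(\beta)\ge f_m+\kappa_m(\beta_m-\beta)$, we get
$$\Phi_i(\beta)\ge e^{-\delta}\kappa_0\,(\beta_c-\beta)\qquad(\beta<\beta_c).$$
Thus $\beta_c$ is the critical point, and the left derivative there is negative. For $i=0$, eq. (2.4) gives a jump
$$J\ge e^{-2\delta}\beta_0\kappa_0.\tag{4.3}$$
The final assertion follows on adding Theorem 1(c) and (d). ∎

### 4.4 Nearly white noise

A single noise can bring both critical steps, and the jump, arbitrarily near their limits.

**Theorem 3.** *For every $\varepsilon>0$ there is a continuous spectrum $P\le1$, equal to $1$ for $|\omega|\ge\varepsilon$, with the following properties.*

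*(a) $|h-h_{\rm as}|\le\varepsilon$ for $\Delta<\Delta_0$, where $\Delta_0\le e^{\varepsilon}\sqrt{2\pi}\,\sigma_e$. At $\Delta_0$ the entropy drops to zero from a value of at least $\frac12-\varepsilon$.*

*(b) $(h_{\rm as})_+\le\Phi_1\le(h_{\rm as}+\varepsilon)_+$ for all $\Delta$. In particular, $\Delta_1\le e^{\varepsilon}\sqrt{2\pi e}\,\sigma_e$.*

*Proof.* We may assume $\varepsilon\le0.04$. Use the construction above with $P_0=1$, $i=0$, and small $\alpha$ and $\delta$.

(a) Here $G_0^{(0)}(\beta)=g_0(\beta)=\ln\sum_ke^{-\pi k^2/\beta}$. As $\alpha\to0$ we have $\beta_0\to0$ and
$$\beta_0\kappa_0=\tfrac12-\beta_0g_0'(\beta_0)\to\tfrac12 .$$
By (4.3), $J$ is as near $1/2$ as we wish. Also $\Delta_0=e^\alpha\sqrt{2\pi}\,\sigma_e$.

For $T=1/\beta>T_c=1/\beta_c$,
$$h-h_{\rm as}=G_0+T\,\partial_TG_0,\qquad0<G_0\le\alpha .$$
The quantity $-T\partial_TG_0$ is nonnegative and tends to $\frac12-J$ as $T\downarrow T_c$. By convexity in $T$, it is at most $1-2J$ for $T\le2T_c$. For $T\ge2T_c$ it is at most $2G_0|_{T/2}\le2\alpha$. Hence $|h-h_{\rm as}|\le\max(2\alpha,1-2J)$.

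(b) The lower bound is (2.2). By (4.2), $\varepsilon_m\le f_{m+1}/2$, so each error is smaller than the next subtraction. Induction with (4.1) then gives
$$\Phi_1^{(m+1)}\le\Big(\Phi_1^{(0)}-\tfrac12\sum_{j\le m}f_j+\sum_{j<m}\varepsilon_j\Big)_++\varepsilon_m .$$
In the limit, $\Phi_1\le(h_{\rm as}+g_1(\beta)+\delta)_+$.

Choose $\alpha$ and $\delta$ so that $g_1(3\beta_0)+\delta\le\varepsilon$. This proves the claim for $\beta\le3\beta_0$. Since $\sigma_e^2\le\beta_c\le\beta_0$, at $\beta=3\beta_0$ we have $h_{\rm as}\le\frac12\ln(e/3)<-0.04$. So $\Phi_1$ vanishes there and at all larger $\beta$. ∎

## 5 Conclusions

The critical step suggested in [1] exists for some spectra, although not for integrable power laws or for spectra bounded away from zero. Its position is not determined by $\sigma_e$.

For the theta-function entropy, it can be any step above $\sqrt{2\pi}\,\sigma_e$. The thermodynamic analogy of [1] then includes a first-order transition, with an entropy jump that can approach $1/2$ nat, or $0.72$ bits, per sample.

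For grid quantizers, the value $\sqrt{2\pi e}\,\sigma_e$ found in [1] is the best possible lower bound. It can be approached, but no spectrum attains it.

Our examples are continuous and have a zero, where we prove no further smoothness. We give no rate of convergence in $N$. Whether $h$ can jump between two positive values for a strictly positive continuous spectrum is left open.

## A Appendix: discrete calculations

### A.1 Two theta-function inequalities

The inequalities and the argument of this subsection are from [6]. We include them because we need sublattices of lower rank.

Let $M\subset L$ be subgroups of $\mathbb Z^N$, and put
$$\rho(S)=\sum_{y\in S}e^{-\pi y^TAy},\qquad\tau(x)=\sum_{y\in2M+x}e^{-\pi y^TAy/2}.$$
Passing from a pair of vectors to their sum and difference gives
$$\rho(M+x)\,\rho(L+y)=\sum_{c\in L/2M}\tau(c+y+x)\,\tau(c+y-x).$$
Apply Cauchy–Schwarz to the case $(x,0)$, use that $\tau$ is even, and compare with the case $(0,x)$. The result is
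$$\frac{\rho(M+x)}{\rho(M)}\le\frac{\rho(L+x)}{\rho(L)}.\tag{A.1}$$

With $M=L$ and $y=x$, Cauchy–Schwarz gives $\rho(L+x)^4\le\rho(L+2x)\rho(L)^3$. Let $\Lambda(\zeta)$ be the mean of $e^{k\cdot\zeta}$ under the discrete Gaussian, and let $\Sigma$ be its covariance. After completing the square, the last inequality reads $\Lambda(2\zeta)\ge\Lambda(\zeta)^4$. Iterating towards $\zeta=0$,
$$\ln\Lambda(\zeta)\ge\tfrac12\zeta^T\Sigma\zeta.\tag{A.2}$$

### A.2 The equivocation

Let $X$ have density proportional to $e^{-\pi x^TAx}$, and let $B$ be positive semidefinite. Consider the observation $O=B^{1/2}X+z$, where $z$ is independent of $X$ and has density $e^{-\pi|z|^2}$ on the range of $B$.

Given $(U,O)$, the candidate $X+k$ has probability proportional to
$$e^{-\pi k^T(A+B)k+k\cdot\zeta},\qquad\zeta=2\pi(B^{1/2}z-AX)\sim\mathcal N(0,2\pi(A+B)).$$
The law of these weights depends only on $A+B$. Taking $B=0$ first, we obtain
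$$\phi_1(A)=\mathbb E\ln\sum_ke^{-\pi k^TAk+k\cdot\zeta},\qquad\zeta\sim\mathcal N(0,2\pi A),\tag{A.3}$$
$$\phi_1(A)-\phi_1(A+B)=I(X;O\mid U).\tag{A.4}$$

Take $B=sA$, and let $\mu(s)$ be the mean square error, in the metric $A$, of $\mathbb E[X\mid U,O]$. It is nonincreasing in $s$. The I-MMSE identity [15] says that (A.4) equals $\pi\int_0^s\mu(s')\,ds'$. This proves that $\phi_1(\beta A)$ is convex in $\beta$.

It also bounds the difference $k$ between the true point and a resampled one. In the model with matrix $(1+s)A$,
$$\mathbb E\,k^TAk=2\mu(s)\le\frac{2\phi_1(A)}{\pi s}.\tag{A.5}$$

### A.3 Proof of Lemma 1

Let $H_{\rm cont}$ denote differential entropy. Jacobi's identity, and the relation $H(X\mid U)=H_{\rm cont}(X)-H_{\rm cont}(U)$, give
$$g_0(A)=\ln\theta(A^{-1}),\qquad g_1(A)=-H_{\rm cont}(U).$$

(a) The assertions for $i=0$ follow from the defining sums. Decreasing $A$ amounts to adding an independent Gaussian vector to $X$. Conditioning on that vector shows that neither $H(X\mid U)$ nor $H_{\rm cont}(U)$ decreases. Convexity of $\phi_1$ was shown above.

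(b) We have $H(A)=\phi_0(A)+\pi\operatorname{Tr}(A\Sigma)$. By (A.3) and (A.2),
$$\phi_1(A)=\phi_0(A)+\mathbb E\ln\Lambda(\zeta)\ge H(A).$$
For the upper bound, apply $\sum x_k\le(\sum\sqrt{x_k})^2$ and Jensen's inequality to (A.3).

(c) Let a positive definite matrix $K$ have diagonal blocks $K_1,K_2$. Pairing $(k_1,k_2)$ with $(k_1,-k_2)$ and using $\cosh\ge1$ gives
$$\theta(K)\ge\theta(K_1)\,\theta(K_2).\tag{A.6}$$
So $g_0(\beta C_N^{-1})$ is superadditive in $N$. The same holds for $g_1$, by subadditivity of entropy. The limits $G_i$ therefore exist and are at least the positive values for $N=1$.

By Szegő's theorem [16], the successive prediction variances of the noise decrease to $\sigma_e^2$. Hence $(\det C_N)^{1/N}\to\sigma_e^2$, which gives the identity in (2.2).

These variances are the Cholesky pivots of $C_N$. Sum $\theta(C_N/\beta)$ one coordinate at a time, using that a shifted one-dimensional Gaussian sum is at most the centred one. This gives $g_0(\beta C_N^{-1})\le Ng_0(\beta/\sigma_e^2)$.

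For $g_1$, the corresponding bound follows from the chain rule and
$$H_{\rm cont}(U_t\mid U_{<t})\ge H_{\rm cont}(U_t\mid X_{<t})\ge-g_1(\beta/\sigma_e^2).$$

The scalar limits follow from the theta series, from (b), and from the uniform convergence of a wrapped normal density to $1$ as its variance grows. ∎

## B Appendix: the comb filter

Here we prove Lemma 2.

### B.1 Rows and columns

Suppose $A,A'\succeq wI$, and let $\|\cdot\|_1$ and $\|\cdot\|_2$ be the trace and Hilbert–Schmidt norms. Compare both matrices with $A+(A'-A)_+$. Lemma 1(a), with $\ln\det(I+K)\le\operatorname{Tr}K$, gives
$$|\phi_i(A)-\phi_i(A')|\le\frac{\|A-A'\|_1}{2w}\le\frac{\sqrt N\,\|A-A'\|_2}{2w}.\tag{B.1}$$

Put $e_\ell^2=\sum_j\min(|j|/\ell,1)\,|\hat W_j|^2$, which tends to zero. The matrix $I-T_N(W)T_N(1/W)$ consists of the terms of the infinite matrix product whose middle index lies outside $[1,N]$. Its Hilbert–Schmidt norm is therefore at most $\sqrt N e_N/w$. Since $T_N(1/W)^{-1}$ is bounded, (B.1) yields
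$$\Phi_i[W]=\lim_N\phi_i(T_N(W))/N .$$
The same holds for $W+V_\ell$.

Take $N=nr\ell$ with $r$ odd, and arrange the coordinates in $nr$ consecutive rows of length $\ell$. Then
$$T_N(V_\ell)=T_{nr}(V)\otimes I_\ell,\qquad\|T_N(W)-I_{nr}\otimes T_\ell(W)\|_2\le\sqrt N\,e_\ell .$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^{nr}$ onto the discrete Fourier modes of index at most $(r-1)/2$ in absolute value. It has rank $r$. As $r\to\infty$, the entries on the $j$th diagonal of $n\Pi$ tend to $\hat V_j$. Moreover $\|n\Pi\|_2^2/nr=n=\sum_j\hat V_j^2$. Hence $\|T_{nr}(V)-n\Pi\|_2^2=o(r)$.

By (B.1), with an error per sample that vanishes when $r\to\infty$ and then $\ell\to\infty$, we may work with
$$A=I_{nr}\otimes T_\ell(W),\qquad B=n\Pi\otimes I_\ell .$$
We shall find $p=p(\varepsilon,w)>0$ and $j_0$, independent of $r$ and $\ell$, such that
$$\phi_i(A)-\phi_i(A+B)\ge(\ell-j_0)\,\frac r2\,\ln\frac{np}{e}\qquad(\ell>j_0).\tag{B.2}$$
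Since $\frac12\int\ln(1+V_\ell/W)\le\frac1{2n}\ln(1+n/w)$, this gives
$$\limsup_{\ell\to\infty}\big(G_i[W+V_\ell]-G_i[W]\big)\le\frac1{2n}\ln\frac{e(1+1/w)}{p},$$
which proves the lemma.

### B.2 One column

Let $\xi$ be a centred Gaussian vector with covariance $n\Pi/2\pi$, so that
$$e^{-\pi n\,y^T\Pi y}=\mathbb E\,e^{2\pi\mathrm i\,\xi\cdot y}.$$
Each $\xi_a$ has density $e^{-\pi x^2}$. Components whose indices are congruent modulo $n$ are independent, because the corresponding off-diagonal entries of $\Pi$ vanish. Hölder's inequality over the $n$ classes gives, for functions $F_a\ge0$,
$$\mathbb E\prod_aF_a(\xi_a)\le\prod_a\Big(\int_{\mathbb R}F_a(x)^ne^{-\pi x^2}dx\Big)^{1/n}.\tag{B.3}$$
This is an elementary case of Gaussian decoupling [17].

Next let $d$ be an integer random variable with $\Pr(d\ne0)\ge p$, whose characteristic function $\psi(x)=\mathbb Ee^{2\pi\mathrm i\,xd}$ is nonnegative. We follow Esseen's method [18]. By Jensen's inequality,
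$$\psi(x)^{n/2}\le e^{-n\,\mathbb E\sin^2(\pi xd)}\le\mathbb E\big[e^{-np\sin^2(\pi xd)}\,\big|\,d\ne0\big].$$
The periodization of $e^{-\pi x^2}$ is at most $\theta(1)<1.09$. Also $|\sin\pi x|\ge2|x|$ for $|x|\le\frac12$. Therefore
$$\int_{\mathbb R}\psi(x)^{n/2}e^{-\pi x^2}dx\le\theta(1)\sqrt{\frac{\pi}{4np}}\le(np)^{-1/2}.\tag{B.4}$$

### B.3 The theta function

Under the discrete Gaussian with matrix $A$, the rows are independent. Writing $y_t$ for the $t$th column,
$$\frac{\theta(A+B)}{\theta(A)}=\mathbb E\prod_{t=1}^{\ell}e^{-\pi n\,y_t^T\Pi y_t}.\tag{B.5}$$

Put $\Theta_j=\theta(T_j(W))$ and $\Theta_0=1$. Apply (A.1) to the integer vectors supported on $[2,j]$ and on $[2,j+1]$, and sum over the integer multiples $x$ of the first unit vector. This gives $\Theta_j/\Theta_{j-1}\le\Theta_{j+1}/\Theta_j$. The ratios thus increase to $e^{\Phi_0[W]}$, and they exceed $e^{\varepsilon/2}$ for all $j$ beyond some $j_0$.

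Now apply (A.1), within one row, to the vectors supported on $[t+1,\ell]$ and on $[t,\ell]$. Whatever the first $t-1$ entries are, each value of the $t$th entry has conditional probability at most $\Theta_{\ell-t}/\Theta_{\ell-t+1}$. For $t\le\ell-j_0$ this is at most $1-p$, with $p=1-e^{-\varepsilon/2}$.

Condition on the earlier columns. The entries of such a column $y_t$ are then independent. The modulus of the characteristic function of each is $\psi^{1/2}$, where $\psi$ belongs to the difference $d$ of two independent copies, and $\Pr(d\neq0)\ge p$. By (B.3) and (B.4),
$$\mathbb E\big[e^{-\pi n\,y_t^T\Pi y_t}\,\big|\,y_1,\dots,y_{t-1}\big]\le(np)^{-r/2}.$$
The last $j_0$ factors in (B.5) are at most one. Taking conditional expectations from right to left proves (B.2) for $i=0$.

### B.4 The equivocation

Consider first a single Gaussian row, with matrix $T_\ell(W)$. Given $X_{<t}$, its remaining $j=\ell-t+1$ entries form a known translate of the Gaussian vector with matrix $T_j(W)$. Hence
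$$H(X_t\mid U,X_{<t})=\phi_1(T_j(W))-\phi_1(T_{j-1}(W))\equiv u_j .$$
Conditioning also on $X_\ell$ shows that $u_j\ge u_{j-1}$. Thus $u_j$ increases to $\Phi_1[W]$, and it exceeds $\varepsilon/2$ for all $j$ beyond some $j_0$.

For $t\le\ell-j_0$, let $d$ be the difference of two conditionally independent copies of $X_t$ given $(U,X_{<t})$. It is an integer variable, and its characteristic function $\psi$ takes values in $[0,1]$. Furthermore,
$$H(d)\ge u_j\ge\varepsilon/2,\qquad\mathbb Ed^2\le2/(\pi w).$$
For every $\lambda>0$, Gibbs' inequality and Cauchy–Schwarz give
$$H(d)\le\lambda\sqrt{\Pr(d\ne0)\,\mathbb Ed^2}+\ln\sum_{k\in\mathbb Z}e^{-\lambda|k|}.$$
Choose $\lambda$ so that the last term is $\varepsilon/4$. It follows that $\Pr(d\ne0)\ge p$ for some $p=p(\varepsilon,w)>0$.

Return to the array of independent rows. The observation in (A.4) consists of one vector $O_t$ of dimension $r$ for each column, and its noise has differential entropy $r/2$. Let $\mathcal F_t$ be generated by $U$ and the columns before the $t$th. The chain rule and conditioning give
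$$\phi_1(A)-\phi_1(A+B)\ge\sum_t\big[H_{\rm cont}(O_t\mid\mathcal F_t)-r/2\big],$$
and every term is nonnegative.

For $t\le\ell-j_0$, let $\vec d$ consist of $nr$ independent copies of $d$. Jensen's inequality bounds the entropy below by minus the logarithm of the expected integral of the squared conditional density. Thus
$$e^{-H_{\rm cont}(O_t\mid\mathcal F_t)}\le2^{-r/2}\,\mathbb E\,e^{-\pi n\,\vec d^{\,T}\Pi\vec d/2}=2^{-r/2}\,\mathbb E\prod_a\psi(\xi_a/\sqrt2).$$
By (B.3) and (B.4), the right side is at most
$$\Big(\int_{\mathbb R}\psi(x)^ne^{-2\pi x^2}dx\Big)^r\le(np)^{-r/2}.$$
Each of these columns therefore contributes at least $\frac r2\ln(np/e)$. This proves (B.2) for $i=1$. ∎
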